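# Exact Contraction of the Multiway Stick Breaking Posterior for Large Sparse Tensors of Known Rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article determines how much data the multiway stick breaking shrinkage prior of Guhaniyogi and Spencer (2021) needs to recover a sparse tensor coefficient. We consider one predictor, Gaussian errors with known covariance, and $T$ response tensors with sides of order $p$. The true coefficient has fixed PARAFAC rank and well conditioned margins, with at most $s=o(p)$ active indices per mode and largest $L_1$-norm of order $\sqrt s$. When the fitted rank is correct, the posterior is consistent in $L_2$ if and only if $s^{1/4}p^{3/4}=o(T)$. If also $sT=o(p^2)$, it contracts at the exact rate $s^{1/10}p^{3/10}T^{-2/5}$. Both lower bounds hold for every larger fixed rank. At the correct rank we also find the limiting constant, provided that all margins have $L_1$-norm of order $\sqrt s$ and the tensor has rank one or at least three modes. Finally, we show that the posterior sparsity asserted in the original consistency theorem fails when $sT=o(p^2)$.

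**Keywords and phrases:** lower bound, multiway stick breaking shrinkage prior, PARAFAC decomposition, posterior contraction, tensor response.

## 1. Introduction

In brain activation studies, a large image is recorded repeatedly and only a small part of it is expected to respond to the stimulus. Tensor response regression describes the response by a coefficient that is both sparse and of low rank. Sun and Li (2017) constrain the number of nonzero entries in each margin, and obtain point estimates whose error depends only logarithmically on the size of the image. Guhaniyogi and Spencer (2021), hereafter GS, use a continuous shrinkage prior on the margins, closely related to the M-DGDP prior of Guhaniyogi et al. (2017). Their consistency theorem requires $p\log p=o(T)$, where $p$ is the side of the image, even if a single voxel is active. It is natural to ask how much of this requirement comes from the proof and how much from the prior.

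The theory for these priors (Guhaniyogi et al., 2017; Guhaniyogi, 2017) does not answer the question, since it gives sufficient conditions in which the sample size exceeds the number of margin parameters. That number also governs the rate of Suzuki (2015) for Gaussian margins. The closest lower bounds concern vectors. Castillo et al. (2015) show that a Laplace prior with a fixed scale gives a suboptimal posterior. Bhattacharya et al. (2016) allow a hyperprior on the scale. For a $p$-vector with one sufficiently large nonzero entry, they bound the prior mass of a ball of minimax radius by $e^{-c\sqrt p}$ and show that the posterior misses the minimax rate. They suspect that the loss is polynomial, but do not determine the rate.

This article gives matching upper and lower bounds for the multiway priors, for one predictor and a well conditioned coefficient of known rank. For a fixed activation pattern, the sample size needed for consistency is exactly of larger order than $p^{3/4}$. The posterior can therefore be consistent with far fewer images than margin parameters, but it needs polynomially more images than voxelwise thresholding. For $p^{3/4}\ll T\ll p^2$, its distance from the truth is of order $p^{3/10}T^{-2/5}$. With three or more modes, or rank one, it concentrates on a sphere whose radius we compute. The lower bounds also cover a larger fitted rank, which is the case considered by GS. The same tools give a counterexample to the sparsity assertion in their theorem.

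The usual combination of prior mass and entropy (Ghosal et al., 2000) does not give these results, because the entropy of the model is of order $p$. We instead evaluate the marginal likelihood to leading exponential order. The main step integrates out the inactive entries one mode at a time, using disjoint blocks of cells. Several other ingredients are borrowed. Lower bounds from small prior mass follow Castillo (2008). Quadratic statistics and symmetric mixtures are standard in signal detection (Ingster and Suslina, 2003). Recovering a low rank tensor from a few fibers in each mode is the idea of Zhang (2019), and we identify the margins by Jennrich's diagonalization (Harshman, 1970).

Section 2 describes the model and the prior. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix. Theorem numbers and condition labels for GS refer to the manuscript version of their article.

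## 2. Framework & Model

### 2.1. Basic Notation

Tensors have size $p_1\times\cdots\times p_D$, with $D\ge2$. Put $p=\max_jp_j$, and let $N=\prod_jp_j$ be the number of cells. The outer product is denoted by $\circ$. For vectors, matrices and tensors, $\|\cdot\|$ is the entrywise $L_2$-norm, $\|\cdot\|_1$ is the entrywise $L_1$-norm, and $\|\cdot\|_0$ counts nonzero entries. The unfolding $\Gamma_{(j)}$ is the matrix whose columns are the mode-$j$ fibers of $\Gamma$. We write $A\succeq B$ if $A-B$ is positive semidefinite.

### 2.2. Model framework

Consider the model of GS with one predictor,
$$
Y_t=\Gamma x_t+E_t,\qquad t=1,\dots,T.
$$
The error series at different cells are independent $\mathcal N(0,\Sigma)$ vectors. The matrix $\Sigma$ is known and nonsingular, and may for example be an AR(1) covariance. Put $n=x^\top\Sigma^{-1}x$. The cellwise generalized least squares estimate is sufficient, and under the true coefficient $\Gamma^0$ it equals
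$$
\Gamma^0+n^{-1/2}Z,
$$
where $Z$ has independent standard normal entries. With several $\Sigma^{-1}$-orthogonal predictors the posterior factorizes, and the results apply to each coefficient that meets their assumptions.

### 2.3. Multiway shrinkage priors on the tensor coefficient

The fitted coefficient is $\Gamma=\sum_{r=1}^R\gamma_{1r}\circ\cdots\circ\gamma_{Dr}$. The multiway stick breaking prior takes
$$
\gamma_{jr,i}\sim\mathcal N(0,\tau\phi_rw_{jr,i}),\quad w_{jr,i}\sim \mathrm{Exp}(\lambda_{jr}^2/2),\quad \lambda_{jr}\sim \mathrm{Ga}(a_\lambda,b_\lambda),\quad \tau\sim \mathrm{IG}(a_\tau,b_\tau).
$$
The weights $\phi_1,\dots,\phi_R$ come from finite stick breaking with $\mathrm{Beta}(1,\alpha)$ proportions, where $\alpha$ is uniform on a fixed grid. Integrating out the $w_{jr,i}$ gives
$$
\gamma_{jr}=\beta_{jr}\xi_{jr},\qquad \beta_{jr}=\sqrt{\tau\phi_r}/\lambda_{jr}.
$$
Here the entries of the vectors $\xi_{jr}$ are independent with density $e^{-|u|}/2$, and are independent of the scales $\beta_{jr}$.

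All results below also hold for the M-DGDP prior, in which $\tau$ is gamma and the weights are Dirichlet. We denote the prior by $\pi$ and the posterior by $\Pi_T$.

## 3. Posterior contraction in tensor response regression

### 3.1. Notations

The dimensions and $\Gamma^0$ depend on $T$. The order $D$, the ranks $R$ and $R_0\ge1$, and the hyperparameters are fixed. Limits of posterior probabilities are in probability under $\Gamma^0$. The posterior is *consistent* if $\Pi_T(\|\Gamma-\Gamma^0\|>\delta)\to0$ for every $\delta>0$.

Write
$$
\Gamma^0=\sum_{r=1}^{R_0}a_{1r}\circ\cdots\circ a_{Dr},\qquad A_j=[a_{j1}:\cdots:a_{jR_0}].
$$
Let $H_j$ be the matrix whose $r$th column is the vectorized outer product of the $a_{kr}$, $k\ne j$. Then $\Gamma^0_{(j)}=A_jH_j^\top$. Let $S_j$ be the set of nonzero rows of $A_j$, and put
$$
s=\max_j|S_j|,\qquad \epsilon_T=s^{1/10}p^{3/10}n^{-2/5}.
$$
We use the following conditions, in which $c_0>0$ is a constant.

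(A) The $R_0$ singular values of each $A_j$ lie in $[c_0,1/c_0]$.

(B) $p\to\infty$, $\min_jp_j\ge c_0p$, and $c_0T\le n\le T/c_0$.

(C) $s=o(p)$ and $\max_{j,r}\|a_{jr}\|_1\ge c_0\sqrt s$.

The last part of (B) is condition (e) of GS. The last part of (C) says that some margin is spread over a fixed fraction of $s$ indices. It follows from (A) when $s$ is bounded.

### 3.2. Main results

**Theorem 3.1.** *Assume (A) and (B). There are constants $c_1,C_1>0$ such that the following hold.*

*(i) If $R=R_0$ and $\epsilon_T\to0$, the posterior is consistent. If also $sT=o(p^2)$, then*
$$
\Pi_T(\|\Gamma-\Gamma^0\|>C_1\epsilon_T)\to0.
$$

*(ii) If $R\ge R_0$, (C) holds and $sT=o(p^2)$, then*
$$
\Pi_T\big(\|\Gamma-\Gamma^0\|\le c_1\min\{\epsilon_T,1\}\big)\to0.
$$

*(iii) Under (C), the condition $s^{1/4}p^{3/4}=o(T)$ is necessary for consistency for every $R\ge R_0$. It is necessary and sufficient for $R=R_0$.*

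**Remark:** The ratio of $\epsilon_T$ to the usual low rank rate $\sqrt{p/n}$ is $(sn/p^2)^{1/10}$. Thus $sT=o(p^2)$ is exactly the range in which $\epsilon_T$ is the faster rate.

Informally, a Laplace scale $\beta$ costs about $\sqrt s/\beta$ in log prior mass to reach the signal. It costs about $pn^2\beta^4$ in log marginal likelihood, because it predicts excess variance at the inactive indices. Balancing these costs gives $\beta\sqrt p\asymp\epsilon_T$. The usual prior mass calculation has $pn\beta^2$ as the second cost, and would wrongly suggest the threshold $\sqrt{sp}$.

GS assume $\|\Gamma^0\|_0\log N=o(T)$ in their condition (b), and $p\log p=o(T)$ in their condition (d). The next result gives the weakest replacement for (d) when (b) is the only information about sparsity.

**Corollary 3.2.** *Assume (B) and $\log p=o(T)$. For $R=R_0$, the posterior is consistent at every sequence satisfying (A) and $\|\Gamma^0\|_0\log N=o(T)$ if and only if*
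$$
p=O\big(T(\log p)^{1/3}\big).
$$
*This condition is necessary for every $R\ge R_0$.*

We next identify the constant in the rate. Suppose that
$$
p_j/p\to q_j,\qquad \|a_{jr}\|_1/\sqrt s\to\ell_{jr}>0,\qquad H_j^\top H_j\to G_j. \tag{3.1}
$$
For an array $y=(y_{jr})$ of positive numbers, define
$$
Q(y)=\sum_jq_j\sum_{r,r'}G_{j,rr'}^2\,y_{jr}^2y_{jr'}^2,\qquad F(y)=\sum_{j,r}\frac{\ell_{jr}}{y_{jr}}+Q(y).
$$
By the Schur product theorem, $F$ is strictly convex in the variables $y_{jr}^2$. It diverges when any variable tends to zero or infinity, so it has a unique minimizer $y^*$. Put
$$
\rho^2=2\sum_{j,r}q_jG_{j,rr}(y^*_{jr})^2.
$$

**Theorem 3.3.** *Assume (A), (B) and (3.1). Let $R=R_0$, with $D\ge3$ or $R_0=1$. If $\epsilon_T\to0$ and $sT=o(p^2)$, then for every $\delta>0$,*
$$
\Pi_T\left(\left|\frac{\|\Gamma-\Gamma^0\|}{\epsilon_T}-\rho\right|>\delta\right)\to0.
$$
*Moreover, the posterior mean $\bar\Gamma$ satisfies $\|\bar\Gamma-\Gamma^0\|=o_P(\epsilon_T)$.*

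**Remark:** The radius does not depend on the hyperparameters, and it is the same for both priors. If $\Gamma^0=\theta\,u_1\circ\cdots\circ u_D$ with unit vectors $u_j$, the minimization is explicit. The squared distance of a posterior draw from the truth is then asymptotic to
$$
\sum_{j=1}^D\left(\frac{2\theta^2\|u_j\|_1^2\,p_j^3}{n^4}\right)^{1/5}.
$$
The last assertion of the theorem shows that this distance consists almost entirely of posterior spread. Under its assumptions, a credible ball about $\bar\Gamma$ of any fixed level in $(0,1)$ has radius $(\rho+o_P(1))\epsilon_T$, and its frequentist coverage tends to one.

The final result concerns the number of cells that a posterior draw treats as active.

**Theorem 3.4.** *Assume (A) and (B). If $R\ge R_0$, $s=o(p)$ and $sT=o(p^2)$, then*
$$
\Pi_T\Big(\|\Gamma-\Gamma^0\|\le\tfrac12\|\Gamma^0\|,\ \ \#\{v:|\Gamma_v|>1/N\}<4^{-D}N\Big)\to0.
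$$

**Remark:** Theorem 3.1 of GS asserts that a posterior draw is within $\epsilon$ of $\Gamma^0$ and has fewer than $\tilde s=O(T/\log N)$ cells above $\epsilon/(2N)$ in absolute value. Take equal sides, one nonzero cell of value one, $R=2$, $n\asymp T\asymp p^{3/2}$ and $\epsilon=1/2$. All their conditions hold, and $\tilde s=o(N)$. By Theorem 3.4, the asserted event has posterior probability tending to zero. The gap is in their Theorem 8.1. Its bound on the type II error uses $\|\Gamma-\Gamma^0\|\ge\epsilon$, which need not hold for alternatives that merely have many cells above the threshold.

## 4. Conclusion

For a well conditioned sparse coefficient of known rank satisfying (C), the multiway shrinkage priors give a consistent posterior exactly when $T\gg s^{1/4}p^{3/4}$. The obstruction is the scale shared by the entries of a margin. It has to be large enough for the active entries, and it then spreads the posterior over the inactive ones.

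We have not given matching upper bounds for $R>R_0$, or the exact rate when $sT$ is of order $p^2$ or larger. Correlated predictors, and the constant for matrices of rank at least two, are also not treated.

## Appendix

The letters $c,C$ denote positive constants that do not depend on $T$ and may change from line to line. Put
$$
\Delta=\Gamma-\Gamma^0,\qquad \Lambda=\exp\{\sqrt n\langle Z,\Delta\rangle-n\|\Delta\|^2/2\},\qquad \mathcal D_T=\int\Lambda\,d\pi,
$$
so that $d\Pi_T=\Lambda\,d\pi/\mathcal D_T$. Define
$$
b=\min\{\epsilon_T,1\}/\sqrt p,\qquad K=\sqrt s/b.
$$
Direct calculation gives
$$
K\ge\sqrt{sp}\ge s,\qquad pn^2b^4\le K,\qquad \frac Kp=\max\Big\{\Big(\frac sp\Big)^{1/2},\Big(\frac{sn}{p^2}\Big)^{2/5}\Big\}. \tag{A.1}
$$
If $\epsilon_T\le1$, then $pn^2b^4=K$ and $n\epsilon_T^2=\sqrt{pK}$. If $s=o(p)$, then $s=o(K)$.

The columns of $H_j$ are among those of the Kronecker product of the $A_k$, $k\ne j$. By (A), the singular values of $H_j$ therefore lie in $[c,C]$.

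Let $\Xi_j$ consist of the rows of $[\xi_{j1}:\cdots:\xi_{jR}]$ outside $S_j$, and let
$$
X=\sum_{j,r}\sum_{i\in S_j}|\xi_{jr,i}|.
$$
We begin with three properties of the prior.

**Lemma A.1.** *Fix $\eta\in(0,1)$.*

*(i) If $0<t\le t_{jr}\le1$ for all $j,r$, then*
$$
\pi\{t_{jr}\le\beta_{jr}\le(1+\eta)t_{jr}\text{ for all }j,r\}\ge\exp(-Ct^{-2/3}).
$$

*(ii) $\int e^{(1-\eta)X}d\pi\le\eta^{-DRs}$.*

*(iii) If $s=o(p)$, then for large $T$, with prior probability at least $1-e^{-cp}$, we have $\Xi_j^\top\Xi_j\succeq2(1-\eta)p_jI$ for all $j$.*

*Proof.* (i) Under either prior, the event that $\min_r\phi_r\ge1/(2R)$ and $t^{2/3}\le\tau\le2t^{2/3}$ has probability at least $\exp(-Ct^{-2/3})$. Given such values, each $\lambda_{jr}$ must fall in an interval $[u,(1+\eta)u]$ with $ct^{1/3}\le u\le Ct^{-2/3}$. This has probability at least $cu^{a_\lambda}e^{-Cu}\ge\exp(-Ct^{-2/3})$.

(ii) The variable $X$ is a sum of at most $DRs$ independent standard exponentials.

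(iii) Discarding rows of norm greater than $M$ decreases $\Xi_j^\top\Xi_j$ in the semidefinite order. Choose $M$ so that a truncated row has second moment matrix at least $(2-\eta)I$. Now apply Hoeffding's inequality to each of the $R^2$ entries. □

The next lemma bounds the cost of one inactive index.

**Lemma A.2.** *Let $U=\sum_{r\le R_0}\zeta_rw_r$, where the $\zeta_r$ are independent standard Laplace variables and the $w_r$ are fixed vectors. Let $V=\mathrm{Cov}(U)$, and suppose that $v=\mathrm{tr}\,V\le1$. For a standard normal vector $z$, put*
$$
L(z)=\mathbb E_U\exp\{\langle z,U\rangle-\|U\|^2/2\}.
$$
*Then $L\ge e^{-v/2}$, and $-\log L\le\psi$ for a function $\psi(z)$ with*
$$
\mathbb E\psi\le\tfrac14\|V\|^2+Cv^3,\qquad \mathbb E\psi^2\le Cv^2.
$$
*The constant depends only on $R_0$.*

*Proof.* Put $u=\|U\|^2$, so that $\mathbb Eu^k\le Cv^k$ for $k=2,3$. By symmetry, $L=\mathbb E_U[e^{-u/2}\cosh\langle z,U\rangle]$. Hence
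$$
L\ge f:=\mathbb E_U\Big[e^{-u/2}\Big(1+\tfrac12\langle z,U\rangle^2+\tfrac1{24}\langle z,U\rangle^4\Big)\Big]\ge e^{-v/2}.
$$
Take $\psi=-\log f$. We have
$$
\mathbb Ef=\mathbb E[e^{-u/2}(1+u/2+u^2/8)]\ge1-Cv^3.
$$
Moreover, $f-1$ is the sum of $\frac12(z^\top Vz-v)$ and
$$
\mathbb E_U\Big[(e^{-u/2}-1+u/2)+\tfrac12\langle z,U\rangle^2(e^{-u/2}-1)+\tfrac1{24}\langle z,U\rangle^4e^{-u/2}\Big].
$$
By Minkowski's inequality, this remainder has $L_2(z)$-norm at most $C\mathbb Eu^2\le Cv^2$. Thus $\mathbb E(f-1)^2\le\frac12\|V\|^2+Cv^3$. Since $f\ge e^{-v/2}$, Taylor's theorem gives
$$
\psi\le1-f+\tfrac12e^v(f-1)^2,\qquad |\psi|\le e^{v/2}|f-1|.
$$
Both claims follow, using $\|V\|\le v$. □

We can now bound the marginal likelihood from below.

**Lemma A.3.** *Assume (A), (B) and $R\ge R_0$. There is a constant $C_0$ such that $\mathcal D_T\ge e^{-C_0K}$ with probability tending to one. Under the assumptions of Theorem 3.3,*
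$$
\mathcal D_T\ge\exp\{-KF(y^*)-o_P(K)\}.
$$

*Proof.* Fix $\eta\in(0,1)$ and positive constants $y_{jr}$, and let $t=K^{-7/5}$. Restrict $\beta_{jr}$ to $[by_{jr},(1+\eta)by_{jr}]$ for $r\le R_0$, and to $[t,(1+\eta)t]$ for $r>R_0$. Since $1/K\le b\le p^{-1/2}$, Lemma A.1(i) shows that this restriction has prior probability at least $\exp(-CK^{14/15})$.

Given the scales, the sum of the components with $r>R_0$ has mean zero and expected squared norm at most $Cp^2t^4$. By (A.1), $n\le K^{5/2}p^{-1/2}$ and $p\le K^2$, so $np^2t^4\le K^{-1/10}$. By Jensen's inequality, deleting these components costs at most a factor $1+o(1)$.

Shifting a Laplace variable of scale $\beta$ by $a$ changes its density by a factor of at most $e^{|a|/\beta}$. Therefore
$$
\mathcal D_T\ge\exp\Big\{-\sum_{j,r}\frac{\|a_{jr}\|_1}{by_{jr}}-o(K)\Big\}\,\mathbb E_{\beta,\xi}\Lambda. \tag{A.2}
$$
On the right, $\Gamma$ has margins $a_{jr}+\beta_{jr}\xi_{jr}$ for $r\le R_0$, and $\beta$ follows the restricted prior.

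In this expectation, $\Delta$ has mean zero and expected squared norm at most $Cpb^2$. Jensen's inequality gives $\mathbb E_{\beta,\xi}\Lambda\ge e^{-Cnpb^2}\ge e^{-C\sqrt{pK}}$. This proves the first claim when $K/p$ exceeds a fixed constant. From now on, assume that $K/p$ is below a sufficiently small constant.

*Partition of the cells.* Let $B_0=\prod_jS_j$. For $j\ge1$, let $B_j$ contain the cells whose last inactive index is in mode $j$:
$$
B_j=\prod_{k<j}\{1,\dots,p_k\}\times S_j^c\times\prod_{k>j}S_k.
$$
These blocks partition the cells. Thus $\Lambda=\prod_{j=0}^D\Lambda_j$, where $\Lambda_j$ involves only the noise in $B_j$.

Let $\omega_0$ consist of $\beta$ and all $\xi_{jr,i}$ with $i\in S_j$. For $j\ge1$, let $\omega_j$ consist of the $\xi_{jr,i}$ with $i\notin S_j$. These groups are independent, and $\Lambda_j$ depends on them only through $\omega_0,\dots,\omega_j$.

Let $\mathcal G_0$ be the event that the $\xi$-entries of $\omega_0$ have sum of squares at most $4DR_0s$. For $j\ge1$, let $\mathcal G_j=\{\|\omega_j\|^2\le5R_0p\}$. Put
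$$
L_j=\int\Lambda_j1_{\mathcal G_j}\,\pi(d\omega_j).
$$

*The active block.* The event $\mathcal G_0$ has probability at least $1/2$ and is invariant under sign changes of the entries. Given $\mathcal G_0$, the restriction of $\Delta$ to $B_0$ has mean zero and norm at most $Cb\sqrt s$. Jensen's inequality and (A.1) give
$$
-\log L_0\le\log2+Cnb^2s\le\log2+CK\sqrt{K/p}. \tag{A.3}
$$

*The other blocks.* Fix $j\ge1$, and fix $\omega_k\in\mathcal G_k$ for all $k<j$. The tensor $\Gamma^0$ vanishes on $B_j$. The slices of $\sqrt n\,\Gamma$ in that block are the independent vectors
$$
U_i=\sqrt n\sum_r\beta_{jr}\xi_{jr,i}h_r,\qquad i\notin S_j.
$$
Here $h_r$ is the outer product of the full margins in modes $k<j$ and their restrictions to $S_k$ in modes $k>j$. It is fixed, and lies within $Cb\sqrt p$ of the $r$th column of $H_j$. The covariance $V$ of $U_i$ satisfies
$$
v=\mathrm{tr}\,V\le C\sqrt{K/p}\le1,\qquad \tfrac14\|V\|^2=n^2\sum_{r,r'}\beta_{jr}^2\beta_{jr'}^2\langle h_r,h_{r'}\rangle^2.
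$$

Without the indicator, $L_j$ would equal $\prod_iL(z_i)$, with $L$ as in Lemma A.2 and independent $z_i$. By Chebyshev's inequality,
$$
-\sum_i\log L(z_i)\le\tfrac14p_j\|V\|^2+Cpv^3+K^{2/3},
$$
except with probability $O(K^{-1/3})$.

To restore the indicator, tilt the law of $\omega_j$ by $\Lambda_j/\prod_iL(z_i)$ and average over the noise. The rows remain independent. Each has density at most $e^{v/2}\le2$ relative to its prior, because $L\ge e^{-v/2}$ and a likelihood ratio has mean one. Its squared norm thus has mean at most $4R_0$ and bounded variance. By Chebyshev's inequality, the expected tilted probability of $\mathcal G_j^c$ is $O(1/p)$. So $L_j\ge\frac12\prod_iL(z_i)$ except with probability $O(1/p)$.

We have shown that
$$
-\log L_j\le(1+\eta)^4K\frac{p_j}p\sum_{r,r'}y_{jr}^2y_{jr'}^2\big\{(H_j^\top H_j)_{rr'}^2+Cb\sqrt p\big\}+CK\sqrt{K/p}+o(K), \tag{A.4}
$$
except with probability $o(1)$, uniformly over the fixed $\omega_0,\dots,\omega_{j-1}$.

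*Combining the blocks.* Let $\nu$ be the random law that draws $\omega_0,\dots,\omega_D$ successively from the kernels $\Lambda_j1_{\mathcal G_j}\pi(d\omega_j)/L_j$. Then
$$
\mathbb E_{\beta,\xi}\Lambda\ge\mathbb E_\nu\prod_{j=0}^DL_j.
$$
The variables drawn before stage $j$ are independent of the noise in $B_j$. Hence the expected $\nu$-probability that (A.4) fails for some $j$ tends to zero. With probability tending to one, all the bounds (A.4) therefore hold on a set of $\nu$-measure at least $1/2$.

Combine this with (A.2) and (A.3). Taking $y_{jr}=1$ and using $\|a_{jr}\|_1\le C\sqrt s$ proves the first claim. Under the assumptions of Theorem 3.3, both $b\sqrt p$ and $K/p$ tend to zero. Taking $y=y^*$ and $\eta$ arbitrarily small proves the second. □

Since $\mathbb E\int_{\mathcal U}\Lambda\,d\pi=\pi(\mathcal U)$, Lemma A.3 and Markov's inequality give, for deterministic parameter sets $\mathcal U$,
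$$
\pi(\mathcal U)\le e^{-(C_0+1)K}\quad\Longrightarrow\quad\Pi_T(\mathcal U)\to0. \tag{A.5}
$$
The next lemma bounds the numerator of the posterior more precisely.

**Lemma A.4.** *Let $\Omega$ be a deterministic positive semidefinite operator on tensors, with $\mathrm{tr}\,\Omega^2=O(K)$. For deterministic parameter sets $\mathcal U$,*
$$
\int_{\mathcal U}\Lambda\,d\pi\le e^{o_P(K)}\int_{\mathcal U}\exp\Big\{\frac14\mathrm{tr}\,\Omega^2-\frac{n\langle\Delta,\Omega\Delta\rangle}{2(1+\|\Omega\|_{\rm op})}\Big\}d\pi.
$$

*Proof.* Put $\chi=\frac12(\langle Z,\Omega Z\rangle-\mathrm{tr}\,\Omega)$. It has mean zero and variance $O(K)$, so $\chi=o_P(K)$. Let $d_i$ be the eigenvalues of $\Omega$, and let $\theta_i$ be the coordinates of $\sqrt n\Delta$ in an orthonormal eigenbasis. Gaussian integration gives
$$
\mathbb E[\Lambda e^{-\chi}]=\prod_i\frac{e^{d_i/2}}{\sqrt{1+d_i}}\exp\Big\{-\frac{d_i\theta_i^2}{2(1+d_i)}\Big\}.
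$$
Use $d-\log(1+d)\le d^2/2$, integrate over $\mathcal U$, and apply Markov's inequality. □

The last lemma is deterministic, and it is where the correct rank is needed. Let $P_j$ be the orthogonal projection onto the column space of $A_j$, acting on tensors in mode $j$. Let $\mathcal T$ be the sum, over $j$, of the ranges of $\prod_{k\ne j}P_k$. Then $\dim\mathcal T\le DR_0^{D-1}p$.

**Lemma A.5.** *Assume (A) and $R=R_0$.*

*(i) If $\|P_{\mathcal T}\Delta\|\le c$, then $\|\Delta\|\le C\|P_{\mathcal T}\Delta\|$.*

*(ii) Suppose that $D\ge3$ or $R_0=1$, and that $\|\Delta\|\le c$. After reordering the components and rescaling their margins without changing the components, $\|\gamma_{jr}-a_{jr}\|\le C\|\Delta\|$ for all $j,r$.*

*Proof.* (i) Put $\mu=\|P_{\mathcal T}\Delta\|$. The mode-$j$ unfolding $M$ of $(\prod_{k\ne j}P_k)\Gamma$ is within $\mu$ of $A_jH_j^\top$. For small $\mu$, its $R_0$th singular value is bounded below. Its column space is contained in that of $\Gamma_{(j)}$, which has dimension at most $R_0$, so the two spaces coincide.

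Each unit vector in this space is therefore $Mw$ with $\|w\|\le C$, and $\|(I-P_j)Mw\|\le C\mu$. It follows that $\|(I-P_j)\Gamma\|\le C\mu\|\Gamma\|$. Consequently,
$$
\|\Delta\|\le\|P_1\cdots P_D\Delta\|+\sum_j\|(I-P_j)\Gamma\|\le\mu+C\mu(\|\Gamma^0\|+\|\Delta\|).
$$
This proves (i) for small $\mu$.

(ii) Put $\delta=\|\Delta\|$ and $\gamma_j=[\gamma_{j1}:\cdots:\gamma_{jR_0}]$. Let $U_j=A_j^+\gamma_j$, where $A_j^+$ is the pseudoinverse. Applying $A_j^+$ in every mode sends $\Gamma^0$ to the diagonal tensor of ones.

If $D\ge3$, contract modes $4,\dots,D$ with vectors of ones. Contract mode 3 with either a vector of ones or $w=(1,\dots,R_0)^\top$. This gives diagonal matrices $D_0,D_1$ with
$$
U_1D_0U_2^\top=I+O(\delta),\qquad U_1D_1U_2^\top=\mathrm{diag}(w)+O(\delta).
$$
Hence $U_1$, $U_2$ and $D_0$ are invertible, and $U_1D_1D_0^{-1}U_1^{-1}=\mathrm{diag}(w)+O(\delta)$. The columns of $U_1$ form an eigenbasis of this matrix, whose eigenvalues are separated. After reordering and rescaling, $U_1=I+O(\delta)$. If $R_0=1$, then $U_1$ is a nonzero scalar and can be rescaled to one.

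Write $\Gamma_{(1)}=\gamma_1\widehat H^\top$. Multiplying by $A_1^+$ gives $\widehat H=H_1+O(\delta)$, and then $\gamma_1=A_1+O(\delta)$. In particular, $\gamma_{2r}\circ\cdots\circ\gamma_{Dr}$ is within $O(\delta)$ of $a_{2r}\circ\cdots\circ a_{Dr}$.

The numbers $\langle\gamma_{kr},a_{kr}\rangle/\|a_{kr}\|^2$, $k\ge2$, thus have product $1+O(\delta)$. Rescale so that they equal one for $k\ge3$. For $j\ge2$, contracting every mode $k\ne j$ of this outer product with $a_{kr}/\|a_{kr}\|^2$ gives $\gamma_{jr}=a_{jr}+O(\delta)$. □

### Proof of Theorem 3.1

(i) Put $t=\min\{1,\sqrt{K/p}\}$. For large $T$, define
$$
\delta_T^2=\frac K{nt}=\max\{\epsilon_T^2,K/n\}.
$$
Since $K/n=\epsilon_T^{3/2}(s/p)^{1/4}$, we have $\delta_T\to0$. Apply Lemma A.4 with $\Omega=tP_{\mathcal T}$, for which $\mathrm{tr}\,\Omega^2\le CK$. By Lemma A.5(i), for large $T$ the inequality $\|\Delta\|>C_1\delta_T$ implies $\|P_{\mathcal T}\Delta\|\ge cC_1\delta_T$. Hence
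$$
\int_{\|\Delta\|>C_1\delta_T}\Lambda\,d\pi\le\exp\{(C-cC_1^2)K+o_P(K)\}.
$$
Choose $C_1$ large. By Lemma A.3, with probability tending to one,
$$
\Pi_T(\|\Delta\|>C_1\delta_T)\le e^{-K}. \tag{A.6}
$$
This proves consistency. If $sT=o(p^2)$, then $K=o(p)$ and $\delta_T=\epsilon_T$ eventually.

(ii) Choose $j,r$ with $\|a_{jr}\|_1\ge c_0\sqrt s$. There is a vector $h$ with $\|h\|\le C$ and $\Gamma^0_{(j)}h=a_{jr}$. Whatever the scales are,
$$
\Gamma_{(j)}h=[\xi_{j1}:\cdots:\xi_{jR}]\,w
$$
for some $w\in\mathbb R^R$.

Suppose that $\|\Delta\|\le\delta$, and that the event in Lemma A.1(iii) holds with $\eta=1/2$. The rows outside $S_j$ give $\sqrt{p_j}\|w\|\le C\delta$. The rows in $S_j$ give
$$
X\|w\|\ge\|a_{jr}\|_1-C\delta\sqrt s\ge\tfrac12c_0\sqrt s,
$$
provided that $\delta$ is below a fixed constant. Thus $X\ge c\sqrt{sp}/\delta$. Take $\delta=c_1\min\{\epsilon_T,1\}$. By Lemma A.1(ii),
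$$
\pi(\|\Delta\|\le\delta)\le e^{-cp}+2^{DRs}e^{-cK/c_1}.
$$
Here $s=o(K)$ and $K=o(p)$, so (A.5) applies when $c_1$ is small.

(iii) The stated condition is equivalent to $\epsilon_T\to0$, so sufficiency follows from (i). If it fails, then $T\le Cs^{1/4}p^{3/4}$ along a subsequence. There $sT=o(p^2)$ and $\epsilon_T$ is bounded below, so (ii) rules out consistency. □

### Proof of Corollary 3.2

Since $H_j$ has full column rank, every nonzero row of $A_j$ gives a nonzero slice of $\Gamma^0$. Hence $s\le\|\Gamma^0\|_0=o(T/\log p)$. If $p^3=O(T^3\log p)$, then $sp^3=o(T^4)$, and Theorem 3.1(i) applies.

Otherwise, $T^3\log p/p^3\to0$ along a subsequence. On this subsequence put $s_0=\lceil T^4/p^3\rceil$, and elsewhere put $s_0=1$. Let $a_{11}$ be the normalized indicator of $s_0$ indices. Let all other margins be coordinate vectors, chosen so that each $A_j$ has orthonormal columns. Then (A) holds, and
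$$
\|\Gamma^0\|_0=s=s_0+R_0-1=o(T/\log p).
$$
Along the subsequence, (C) holds and $s^{1/4}p^{3/4}\ge T$. By Theorem 3.1(iii), the posterior is inconsistent. □

### Proof of Theorem 3.3

Here $s=o(K)$ and $K=o(p)$. By (A.6), we may work on $\mathcal V=\{\|\Delta\|\le C_1\epsilon_T\}$.

*Step 1: Linearization.* On $\mathcal V$, Lemma A.5(ii) gives rescaled margins $g_{jr}$ with $\|g_{jr}-a_{jr}\|\le C\epsilon_T$. After relabeling the components, write $g_{jr}=\pm by_{jr}\xi_{jr}$ with $y_{jr}>0$. Relabeling changes neither $X$ nor the event in Lemma A.1(iii).

The restriction of $g_{jr}$ to $S_j$ has $L_1$-norm $\sqrt s(\ell_{jr}+o(1))$. Therefore, uniformly on $\mathcal V$,
$$
X=(1+o(1))K\sum_{j,r}\ell_{jr}/y_{jr}. \tag{A.7}
$$

Let $\mathcal T_0$ be spanned by the tensors obtained from some $a_{1r}\circ\cdots\circ a_{Dr}$ by replacing one factor $a_{jr}$ with a vector supported on $S_j$. Its dimension is at most $DR_0s$. Let $O_j$ be the matrix $[g_{j1}:\cdots:g_{jR_0}]$ with its rows in $S_j$ set to zero. Expanding the outer products gives
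$$
\Delta=\Delta_0+\sum_{j=1}^D\Delta_j+O(\epsilon_T^2),\qquad \Delta_0\in\mathcal T_0,\qquad(\Delta_j)_{(j)}=O_jH_j^\top.
$$
The tensors $\Delta_0,\dots,\Delta_D$ have disjoint supports. Put $m_0=\|\Delta_0\|^2/\epsilon_T^2$ and $M_j=O_j^\top O_j/\epsilon_T^2$. These quantities are bounded on $\mathcal V$, and
$$
\|\Delta\|^2/\epsilon_T^2=m_0+\sum_j\mathrm{tr}(G_jM_j)+o(1). \tag{A.8}
$$

Fix a small $\eta>0$. By Lemma A.1(iii), applied with $\eta/2$, and by (A.5), we may also assume that
$$
M_j=2(1-\eta)q_j\,\mathrm{diag}_r(y_{jr}^2)+M_j^{\rm ex},\qquad M_j^{\rm ex}\succeq0. \tag{A.9}
$$

*Step 2: The radius.* Put $Y_j^*=\mathrm{diag}_r((y^*_{jr})^2)$ and $J_j=G_jY_j^*G_j$. The matrix $J_j$ is positive definite. Let $W_j$ be the operator that multiplies each mode-$j$ slice with index outside $S_j$ by $2H_jY_j^*H_j^\top$, and sends the other slices to zero. Take
$$
\Omega=nb^2\Big(P_{\mathcal T_0}+\sum_jW_j\Big).
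$$
The summands act on disjoint sets of cells, and $\|\Omega\|_{\rm op}=O(\sqrt{K/p})\to0$. Using $pn^2b^4=K$ and $\epsilon_T^2=pb^2$, we find
$$
\tfrac14\mathrm{tr}\,\Omega^2=K\{Q(y^*)+o(1)\},\qquad
\tfrac n2\langle\Delta,\Omega\Delta\rangle=K\Big\{\tfrac12m_0+\sum_j\mathrm{tr}(J_jM_j)+o(1)\Big\}.
$$
By (A.7) and (A.9), the exponent in Lemma A.4 is at most
$$
(1-\eta)X+K\{Q(y^*)-(1-2\eta)\Psi+o(1)\}, \tag{A.10}
$$
where
$$
\Psi=\sum_{j,r}\Big(\frac{\ell_{jr}}{y_{jr}}+2q_jJ_{j,rr}y_{jr}^2\Big)+\frac{m_0}2+\sum_j\mathrm{tr}(J_jM_j^{\rm ex}).
$$

The stationarity equations for $F$ are $\ell_{jr}=4q_jJ_{j,rr}(y^*_{jr})^3$. They show that $\Psi$ has the unique minimizer $y=y^*$, $m_0=0$, $M_j^{\rm ex}=0$, with value $F(y^*)+Q(y^*)$. The sublevel sets of $\Psi$ are compact.

For $\delta>0$, consider the set
$$
\mathcal U=\Big\{m_0+\|y-y^*\|+\sum_j\|M_j-2q_jY_j^*\|>\delta\Big\}.
$$
There is a $\zeta>0$ such that, for all sufficiently small $\eta$, we have $\Psi\ge F(y^*)+Q(y^*)+\zeta$ on the part of $\mathcal U\cap\mathcal V$ where (A.9) holds. Choose $\eta$ small compared with $\zeta$. Then (A.10) is at most $(1-\eta)X-K\{F(y^*)+\zeta/2\}$ on that set.

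By Lemma A.1(ii), $\int e^{(1-\eta)X}d\pi=e^{o(K)}$. Lemmas A.3 and A.4 thus bound the posterior probability of that set by $\exp\{-\zeta K/2+o_P(K)\}$. Hence, in posterior probability,
$$
y\to y^*,\qquad m_0\to0,\qquad M_j\to2q_jY_j^*. \tag{A.11}
$$
Substituting in (A.8) proves the first assertion.

*Step 3: The posterior mean.* Take two independent posterior draws, and mark the second with a tilde. By (A.11), every column of $\Xi_j$ and $\widetilde\Xi_j$ has squared norm $(2q_j+o(1))p$ in posterior probability.

Fix $\eta>0$. Truncate these columns by setting entries larger than $M$ in absolute value to zero. Choose $M$ so that a truncated standard Laplace variable has second moment at least $2-\eta$. By Hoeffding's inequality, outside a set $\mathcal E$ with $(\pi\otimes\pi)(\mathcal E)\le e^{-cp}$, the following hold for every mode $j$:

- Every truncated column has squared norm at least $(2q_j-2\eta)p$.
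- Truncated columns from different draws have inner product at most $\eta p$ in absolute value.

On $\mathcal V\times\mathcal V$,
$$
\mathbb E[\Lambda\widetilde\Lambda]=e^{n\langle\Delta,\widetilde\Delta\rangle}\le e^{C\sqrt{pK}}=e^{o(p)}.
$$
Also $\mathcal D_T^{-2}\le e^{o(p)}$ with probability tending to one. So $\mathcal E$ has vanishing posterior probability. Outside $\mathcal E$, with posterior probability tending to one, truncation removes squared norm at most $3\eta p$ from each column. All entries of $\Xi_j^\top\widetilde\Xi_j$ are then at most $C\sqrt\eta\,p$ in absolute value.

Since $\eta$ is arbitrary, Step 1 and (A.11) give $\langle\Delta,\widetilde\Delta\rangle/\epsilon_T^2\to0$ in posterior probability. This ratio is bounded on $\mathcal V\times\mathcal V$, so
$$
\Big\|\int_{\mathcal V}\Delta\,d\Pi_T\Big\|^2=\iint_{\mathcal V\times\mathcal V}\langle\Delta,\widetilde\Delta\rangle\,d\Pi_T\,d\Pi_T=o_P(\epsilon_T^2).
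$$

It remains to treat $\mathcal V^c$. Nonnegativity of the Kullback–Leibler divergence gives $\int\log\Lambda\,d\Pi_T\ge\log\mathcal D_T$. Since $\log\Lambda\le\|Z\|^2-n\|\Delta\|^2/4$, it follows that
$$
n\int\|\Delta\|^2d\Pi_T\le4\|Z\|^2-4\log\mathcal D_T=O_P(p^D).
$$
By Cauchy–Schwarz and (A.6),
$$
\int_{\mathcal V^c}\|\Delta\|\,d\Pi_T=O_P(n^{-1/2}p^{D/2}e^{-K/2}).
$$
This is $o_P(\epsilon_T)$, because $K\ge\sqrt p$ and $n\epsilon_T^2\ge1$. □

### Proof of Theorem 3.4

Since $K=o(p)$, it suffices by (A.5) to show that the event has prior probability at most $e^{-cp}$.

Put $\sigma_r=\prod_j\beta_{jr}$. If $\|\Delta\|\le\|\Gamma^0\|/2$, the restriction of $\Gamma$ to $\prod_jS_j$ has norm at least $c$. That norm is at most $RX^D\max_r\sigma_r$. For a sufficiently small fixed $\eta$, we therefore have either $X>\eta p$ or $\max_r\sigma_r\ge8/N$. The first alternative has prior probability at most $2^{DRs}e^{-\eta p/2}\le e^{-cp}$.

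For the second, condition on scales with $\sigma_r\ge8/N$ for some $r$. A standard Laplace variable has absolute value at least one with probability $1/e>1/4$. Except with probability $e^{-cp}$, each $\xi_{jr}$ with $j\ge2$ has at least $p_j/4$ such entries. Let $\mathcal I$ be the product of these index sets, so that $|\mathcal I|\ge4^{1-D}N/p_1$.

Now condition on everything except $\xi_{1r}$. For $w\in\mathcal I$, the cell $\Gamma_{i,w}$ is an affine function of $\xi_{1r,i}$ with slope at least $8/N$ in absolute value. The Laplace density is at most $1/2$, so $|\Gamma_{i,w}|\le1/N$ with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the cells $(i,w)$, $w\in\mathcal I$, exceed $1/N$ in absolute value.

These events are independent over $i$. By Hoeffding's inequality, at least $p_1/2$ of them occur, except with probability $e^{-p_1/8}$. In that case at least $p_1|\mathcal I|/4\ge4^{-D}N$ cells exceed $1/N$ in absolute value. □
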